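# MCMC using a Taylor Approximation: an Exponential Lower Bound for Resistor Networks

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a lower bound on the relaxation time of delayed acceptance MCMC in the problem on which it was first demonstrated: recovering an $N\times N$ network of two-valued resistors from boundary measurements with Gaussian noise of size $s$. Proposals are screened by a Taylor polynomial of the forward map, of any fixed positive degree, taken in the conductances about the current state. Fix the number of electrodes, draw the true network from the prior, and let $s=N^{-\alpha}$ with $\alpha>0$. Suppose that the two resistor values are sufficiently close, or that three terminals lie within distance $N^{o(1)}$. Then, with high probability, the best relaxation time over all proposal distributions is $\exp(N^{2\alpha+o(1)})$. The standard Metropolis–Hastings algorithm, proposing from the prior, has relaxation time polynomial in $N$. For arbitrary resistor values and two or more electrodes, an exponential bound holds once $\alpha$ exceeds a constant, and the screened chain then almost never moves. One degenerate arrangement of terminals at a corner is excluded throughout.

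**Keywords:** MCMC, delayed acceptance, inverse problems, conductivity imaging, spanning forests.

## 1 Introduction

We show that screening proposals with a local approximation can turn a polynomial relaxation time into an exponential one, and that no choice of proposal repairs the loss. Here "exponential" means exponential in a power of the network size.

Christen and Fox (2005) introduced delayed acceptance with a state-dependent approximation. They tested it on a square network of 2Ω and 3Ω resistors, using the linearization of the forward map in the conductances, and reduced CPU time by a factor of 25. They also observed that false rejections by the approximation cost about 30% in statistical efficiency. Their proposal was deliberately simple, and they pointed to higher order approximations as promising. It is natural to hope that a better proposal, or a few more Taylor terms, would control false rejections as the network grows and the data improve.

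Our results show that neither suffices. Fix the number of electrodes and the degree of the approximation, let the noise level be $s=N^{-\alpha}$, and simulate the data from the model. We assume that no corner node is a terminal together with both of its neighbors.

- If the contrast is below an absolute constant, or three terminals lie within distance $N^{o(1)}$, then with high probability the best proposal has relaxation time $\exp(N^{2\alpha+o(1)})$. Without screening, a polynomial relaxation time is attainable (Theorem 2).
- For any contrast, at least two electrodes and large enough $\alpha$, the stationary screened chain moves with mean probability at most $\exp(-N^\alpha)$, whatever the proposal. Without screening, moves that change a bounded number of resistors have a mean acceptance rate that is at least inverse polynomial (Theorem 3).

There are two reasons for this. First, when the noise is small, a useful move changes several resistors whose effects on the data cancel. Their Taylor errors cannot cancel, so a move passes both stages only if it nearly preserves the voltages *inside* the network. Second, in a planar network those voltages determine resistors with only polynomial loss of precision.

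Section 2 recalls the algorithm and related work. Section 3 treats the Taylor error, and Section 4 the interior voltages. The main theorems are proved in Section 5, and their scope is discussed in Section 6.

## 2 The algorithm

Let $p$ be a positive prior on a finite set, $A$ a forward map with values in a Euclidean space, and $d$ the data. The posterior is
$$f(x)=\frac{p(x)l(x)}{Z},\qquad l(x)=\exp\left\{-\frac{\|d-A(x)\|^2}{2s^2}\right\},\qquad Z=\sum_xp(x)l(x).$$
Let $A^*_x$ approximate $A$, with $A_x^*(x)=A(x)$. Replacing $A$ by $A^*_x$ defines $l^*_x$, and we put $f_x^*=p\,l^*_x/Z$. The proposal $q$ is arbitrary and may depend on the data.

**Algorithm 1** (Christen and Fox 2005)

1. *From the current state $x$, draw $y$ from $q(\cdot\mid x)$.*
2. *Go on to step 3 with probability*
$$g(x,y)=\min\left\{1,\frac{q(x\mid y)f_x^*(y)}{q(y\mid x)f(x)}\right\},$$
*and otherwise stay at $x$.*
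3. *Move to $y$ with probability*
$$\min\left\{1,\frac{f(y)q(x\mid y)g(y,x)}{f(x)q(y\mid x)g(x,y)}\right\},$$
*and otherwise stay at $x$.*

We write $K$ for this kernel and $K_q$ for the standard Metropolis–Hastings kernel. Both are reversible. The relaxation time is
$$\tau(K)=\sup_\phi\frac{\operatorname{Var}_f\phi}{\frac12\sum_{x,y}f(x)K(x,y)(\phi(x)-\phi(y))^2}\ \ge\frac12 ,$$
and the largest integrated autocorrelation time of any statistic is $2\tau(K)-1$.

**Lemma 1** *Let $\varepsilon(x,y)=\max\{\|A(y)-A^*_x(y)\|,\|A(x)-A^*_y(x)\|\}$. For $x\ne y$,*
$$f(x)K(x,y)\le\frac{p(x)q(y\mid x)+p(y)q(x\mid y)}{Z}\,\exp\left\{-\frac{\varepsilon(x,y)^2}{8s^2}\right\}.$$

**Proof:** Multiplying out the two acceptance probabilities gives
$$Zf(x)K(x,y)=\min\Big\{p(x)q(y\mid x)\min\{l(x),l^*_y(x)\},\ p(y)q(x\mid y)\min\{l(y),l^*_x(y)\}\Big\}.\tag{1}$$
Of two points at distance $\varepsilon$, at least one is at distance $\varepsilon/2$ or more from $d$. •

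It is known that screening can do harm. Banterle et al. (2019) gave an example in which a light-tailed surrogate destroys geometric ergodicity. Sherlock and Lee (2017) gave further examples, along with conditions under which $K$ inherits a spectral gap from $K_q$. These are the closest results that we know. Their examples use a fixed surrogate with incorrect tails, and a particular proposal. Ours uses an approximation that is exact to any prescribed order at the current state, and covers all proposals.

Among quantitative studies, Sherlock, Thiery and Golightly (2021) obtained scaling limits for random walk proposals on product targets. Kutri and Scheichl (2026) remark on the lack of explicit non-asymptotic mixing bounds for delayed acceptance.

## 3 Performance with a Taylor approximation

The network has nodes $\{0,\dots,N\}^2$, $N\ge4$, with a resistor between each pair of adjacent nodes. A state $x$ gives each resistor the value $1$ or $\kappa$, where $\kappa>1$ is the *contrast*. After a change of units, the example of Christen and Fox has $\kappa=3/2$. The conductances are $\sigma_e=1/x_e$.

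The corner $(0,0)$ is the reference node, and a set $E$ of $M\ge1$ other boundary nodes are electrodes. The electrodes and the reference node are the *terminals*. **We assume throughout that no corner is a terminal together with both of its neighbors.**

Let $Y$ be the weighted Laplacian with the row and column of the reference node removed. For $a\in E$, let $u_a=Y^{-1}e_a$, extended by zero at the reference node. This is the voltage due to a unit current entering at $a$. For the reference node itself we put $u_a=0$.

The forward map is the symmetric matrix $A(x)=(Y^{-1})_{EE}$, with the Frobenius norm. We take $A_x^*$ to be its Taylor polynomial of degree $k\ge1$ in the conductances, centered at $x$. Christen and Fox used $k=1$.

Positive constants $c,C$ may change from line to line. They depend only on $M,\kappa,k$ and the prior constant $\beta$ of Section 5. Effective resistances in the unit square grid are $O(\log N)$ (Chandra et al. 1996). By Rayleigh monotonicity we may therefore fix $D=C\log N\ge M$ with
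$$\|A(x)\|\le\operatorname{tr}A(x)\le D\quad\text{for all }x.$$

Let $x,y$ have conductances $\sigma,\sigma'$, and let $u_a$ be the voltages for $x$. If these voltages are imposed on the network $y$, current conservation fails at node $v$ by
$$z_a(v)=\sum_{w\sim v}(\sigma'_{vw}-\sigma_{vw})(u_a(v)-u_a(w)).$$
Put $R(x,y)^2=\sum_{a\in E}\sum_vz_a(v)^2$, where $v$ runs over all nodes.

**Theorem 1** *Let $k'=\lfloor k/2\rfloor+1$. For all data, all proposals and all $x\ne y$,*
$$f(x)K(x,y)\le\frac{p(x)q(y\mid x)+p(y)q(x\mid y)}{Z}\,\exp\left\{-\frac{c\,R(x,y)^{4k'}}{D^{2k'-2}s^2}\right\}.$$

**Proof:** Let $Y,Y'$ belong to $x,y$, and set $X=Y^{-1/2}(Y'-Y)Y^{-1/2}$. Its eigenvalues satisfy $1/\kappa\le1+\lambda\le\kappa$. Let $\mu$ be the sum of the spectral measures of $X$ for the vectors $Y^{-1/2}e_a$, $a\in E$. Its mass is $\operatorname{tr}A(x)\le D$. At the conductances $\sigma+t(\sigma'-\sigma)$ the forward map has trace
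$$\int\frac{d\mu(\lambda)}{1+t\lambda}.$$
Expanding about $t=0$, and then about $t=1$, we find
$$\operatorname{tr}\{A(y)-A_x^*(y)\}=\int\frac{(-\lambda)^{k+1}}{1+\lambda}\,d\mu,\qquad \operatorname{tr}\{A(x)-A_y^*(x)\}=\int\frac{\lambda^{k+1}}{(1+\lambda)^{k+1}}\,d\mu .$$
For odd $k$ both integrands are nonnegative. For even $k$ their sum is
$$-\lambda^{k+2}\sum_{i=2}^{k+1}(1+\lambda)^{-i}.$$
In both cases, using Jensen's inequality for the second step,
$$2\sqrt M\,\varepsilon(x,y)\ \ge\ \kappa^{-2}\int\lambda^{2k'}d\mu\ \ge\ \kappa^{-2}D^{1-k'}\Big(\int\lambda^2d\mu\Big)^{k'}.$$

Let $\mathcal L$ be the full Laplacian of $x$, so that $\|\mathcal L\|\le8$. Each $z_a$ sums to zero, so $z_a=\mathcal Lw_a$ for some $w_a$ vanishing at the reference node. Then
$$\int\lambda^2d\mu=\sum_a|XY^{-1/2}e_a|^2=\sum_aw_a^{\mathrm T}\mathcal Lw_a\ \ge\ \tfrac18R(x,y)^2 .$$
Lemma 1 completes the proof. •

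The spectral representation comes from the theory of composites (Golden and Papanicolaou 1983). The sign of the first order remainder is well known in conductivity imaging (Harrach and Seo 2010), and Kindermann (2021) notes that all even derivatives have a definite sign. For even $k$ the proof uses the fact that Algorithm 1 needs the approximations at *both* ends of a move.

## 4 Voltages in a square network

We now bound $R(x,y)$ from below, uniformly over states. We use two known results.

*Harnack's inequality* (Delmotte 1997). Give the edges of $\mathbb Z^2$ weights in $[1/\kappa,\kappa]$. If a nonnegative function is harmonic on a ball of radius $2r$, then on the concentric ball of radius $r$ its maximum is at most $C(\kappa)$ times its minimum. At small scales we use instead that a nonnegative function harmonic at $w$ is, at $w$, at least $1/(4\kappa)$ times its value at any neighbor, provided the weights differ by a factor of at most $\kappa$.

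*Random forests* (Wilson 1996, Fomin 2001). Choose a spanning forest with roots $a_0,a_1,a_2$, with probability proportional to the product of its conductances. It can be generated by attaching loop-erased random walks, started from the nodes in any order. If $h_j(v)$ is the probability that the walk from $v$ first meets the roots at $a_j$, then for distinct nodes $v_0,v_1,v_2$,
$$\det[h_j(v_i)]=\sum_\pi\operatorname{sgn}(\pi)\Pr\{v_i\text{ is in the tree of }a_{\pi(i)}\text{ for each }i\}.\tag{2}$$

### 4.1 Independence of two current patterns

For distinct terminals $a_0,a_1,a_2$, let $U=(u_{a_1}-u_{a_0},\,u_{a_2}-u_{a_0})$. This maps the nodes into $\mathbb R^2$ and is harmonic away from the three terminals. We write $\wedge$ for the determinant of two plane vectors.

**Lemma 2** *Let $Q$ be a square subnetwork, with $\ell\ge4$ resistors per side, containing $a_0,a_1,a_2$. Let $v_1,v_2\in Q$ be a horizontal and a vertical neighbor of $v_0\in Q$. Suppose that $v_0$ is one of the $a_j$ or is not a corner of $Q$. Then, in every state,*
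$$|(U(v_1)-U(v_0))\wedge(U(v_2)-U(v_0))|\ge\ell^{-C}.$$

**Proof:** We express the determinant as a probability, and then exhibit an event that contributes at least $\ell^{-C}$.

*Step 1: no cancellation.* We have
$$U(v)-U(a_0)=\sum_{j=1}^2h_j(v)\,(U(a_j)-U(a_0)).$$
The quantity to be bounded is therefore $|\det[h_j(v_i)]|\det G$, where $G$ is the $\{a_1,a_2\}$ block of the inverse Laplacian grounded at $a_0$. Its eigenvalues are at least $1/8$, so $\det G\ge1/64$.

The $v_i$ lie on one cell of the grid. Join them to a new node inside that cell, and join the $a_j$ to a new node outside the network. A forest counted in (2) gives three internally disjoint paths between the new nodes. By planarity, their cyclic orders at the two ends are opposite. Hence the permutations that occur differ by cyclic shifts of three objects, and all have the same sign. It follows that $|\det[h_j(v_i)]|$ is the probability that the $v_i$ lie in three different trees.

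*Step 2: blocks.* Measure distances in the maximum norm. Put $T=\{v_0,v_1,v_2\}$, $B=\{a_0,a_1,a_2\}$ and $P=T\cup B$. Starting from $Q$, subdivide every rectangle $S$ of nodes for which
$$\operatorname{diam}S>\operatorname{dist}(S,P)/10,$$
by cutting each side with more than one node into two parts as equal as possible. Call the final rectangles *blocks*.

Each node of $P$ is a block by itself. The side lengths of a block differ by at most one, and the projections of two blocks on an axis are nested or disjoint. The parent of a block $S$ was subdivided and has diameter at most $2(1+\operatorname{diam}S)$, so
$$10\operatorname{diam}S\le\operatorname{dist}(S,P)\le22(1+\operatorname{diam}S).$$
Adjacent blocks thus have comparable sizes, and meet along a whole side of one of them. The number of blocks is at most
$$C\sum_{w\in Q}(1+\operatorname{dist}(w,P))^{-2}\le C\log\ell .$$

*Step 3: three disjoint chains of adjacent blocks join $T$ to $B$.* If not, Menger's theorem gives two blocks $S_1,S_2$ that meet every path from $T$ to $B$ in $Q$. Both $T$ and $B$ have nodes outside these blocks, and those nodes are separated. Let $\operatorname{diam}S_1\ge\operatorname{diam}S_2$.

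Suppose that both blocks are single nodes. Two nodes disconnect a square grid only when they are the neighbors of a corner. So $T$ or $B$ consists of a corner of $Q$ and its two neighbors.

- If it is $T$, that corner is $v_0$. Then $v_0\in B$ by hypothesis, and the trivial path at $v_0$ avoids both blocks.
- If it is $B$, all three nodes are on the boundary of the network. The corner is then a corner of the network, which we have excluded.

Suppose instead that $\operatorname{diam}S_1\ge1$. If a rectangle does not meet two opposite sides of $Q$, the nodes of $Q$ at distance one from it form a connected set, along which a path can be diverted. When $\operatorname{dist}(S_1,S_2)\ge2$, we divert around each block separately. Otherwise the smallest rectangle containing both has diameter at most
$$3\operatorname{diam}S_1\le0.3\operatorname{dist}(S_1,P).$$
It misses $P$ and does not meet opposite sides of $Q$, so we divert around it. In every case we reach a contradiction.

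*Step 4: following the chains.* Let $W_i$ be the union of the chain that starts at $v_i$. It contains exactly one node of $B$. Let $\phi_i(w)$ be the probability that the walk from $w$ reaches that node before leaving $W_i$. This function equals one at that node and is harmonic elsewhere in $W_i$.

Its values at central nodes of consecutive blocks differ by at most a constant factor. For blocks of bounded size, this follows by comparing neighbors. For larger blocks, join the centers by a bounded number of overlapping balls whose doubles lie in the two blocks and miss the boundary of the network, and apply Harnack's inequality. By Step 2, $\phi_i(v_i)\ge\ell^{-C}$.

Now generate the forest starting from $v_0,v_1,v_2$. With probability at least $\prod_i\phi_i(v_i)$, each walk stays in its own $W_i$ until it reaches $B$. The three nodes then lie in different trees. •

Qualitative results of this kind go back to Tutte (1963) for graphs, and to Alessandrini and Nesi (2001) for planar conductivities. Using independent fields to recover a coefficient from interior data is also an established idea (Bal and Uhlmann 2013). What we need is the polynomial bound, valid up to the boundary and for every arrangement of resistors.

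### 4.2 Arbitrary changes

**Lemma 3** *If $M\ge2$, then $R(x,y)\ge N^{-C}$ for all $x\neq y$.*

**Proof:** Let $Q$ be the whole network and $a_0$ the reference node. Define $z_U$ as we defined $z_a$, with $U$ in place of $u_a$. Then $|z_U(v)|\le2R(x,y)$. A unit current puts at most one unit through any resistor, so differences of $U$ across resistors have length at most $\sqrt2\kappa$.

Let $v$ be the lexicographically first endpoint of a changed resistor. Only the resistors to its right and above it can have changed.

If both exist, $v$ is the reference node or is not a corner, so Lemma 2 applies at $v$. The vector $z_U(v)$ is a combination of the two differences in that lemma, and one coefficient has modulus $1-1/\kappa$. Taking the wedge product with the other difference gives $|z_U(v)|\ge N^{-C}$.

If only one exists, it has an endpoint that is not a corner. Lemma 2 at that endpoint shows that the difference of $U$ across it has length at least $N^{-C}$, and the same conclusion follows. •

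### 4.3 Changes on the boundary

The dependence on $N$ can be removed for suitable boundary resistors. We consider two hypotheses, in which $\kappa_0$ is the constant of the next lemma.

**(A)** $\kappa\le\kappa_0$. In this case put $L=0$.

**(B)** $M\ge2$. In this case $L$ is the side of the smallest square subnetwork containing three terminals.

**Lemma 4** *There are absolute constants $\kappa_0>1$ and $t_0\ge2$ with the following property. Under (A) or (B), for each integer $t$ with $t_0\le t\le N/8$ there is a set $\Gamma$ of $t$ consecutive boundary resistors such that*
$$R(x,y)\ge(L+t)^{-C}$$
*whenever $x$ and $y$ differ on some, but not all, of $\Gamma$.*

**Proof:** We will choose $\Gamma$ within one side of the network. For such $x,y$, some node $v$ lies between a changed and an unchanged resistor of $\Gamma$. Number these two resistors 1 and 2, in either order, and number the inward resistor at $v$ by 3. The ratios $\gamma_i=\sigma_i'/\sigma_i$ then satisfy $|\gamma_1-\gamma_2|\ge1-1/\kappa$.

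*Case (B).* Take a square $Q$ of side $\ell=\max\{L,4t\}$ containing three terminals $a_0,a_1,a_2$. One of its sides lies in the boundary of the network. That side contains a run $\Gamma$ of $t$ resistors with no $a_j$ among its inner nodes.

Let $I_i\in\mathbb R^2$ be the pair of currents for $U$ leaving $v$ through resistor $i$. Since $I_1+I_2+I_3=0$,
$$z_U(v)=(\gamma_2-\gamma_1)I_2+(\gamma_3-\gamma_1)I_3 .$$
Lemma 2 gives $|z_U(v)\wedge I_3|\ge\ell^{-C}$. As $|I_3|\le\sqrt2$ and $|z_U(v)|\le2R(x,y)$, the claim follows.

*Case (A).* Fix an electrode $a$. One of the two sides at the reference node does not contain $a$, and we take it to be the bottom side. Label the cells $(i,j)$, $1\le i,j\le N$. Let $\Gamma$ consist of the resistors below the cells $(i,1)$ with $t<i\le2t$.

Let $\psi$ be the stream function of the unit current from $a$ to the reference node. It is defined on the cells and on the two outer arcs between these terminals, and its difference across a resistor is the current in that resistor. It equals 0 on the arc containing the bottom side, and 1 on the other arc, which borders the cell $(1,1)$. By Kirchhoff's voltage law it is harmonic at each cell, with the resistances as weights.

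Hence $\psi$ is positive on the cells and $\psi(1,1)\ge1/(4\kappa)$. Apply Harnack's inequality $O(\log t)$ times, along the diagonal to $(i,i)$ and then down to $(i,1)$. This gives
$$\psi(i,1)\ge t^{-C}\qquad(t<i\le2t).\tag{3}$$

We claim that, for suitable $t_0$ and $\kappa_0\le2$,
$$|\psi(i+1,1)-\psi(i,1)|\le\psi(i,1)/4\qquad(t<i<2t).\tag{4}$$
Otherwise take counterexamples with $t\to\infty$ and $\kappa\to1$. Translate the offending cell to $(0,1)$, and normalize its value to one. Neighboring cells have values in bounded ratio, so a subsequence converges pointwise. The limit is positive and harmonic for unit weights on $j\ge1$, vanishes on $j=0$, and is not constant on the row $j=1$.

But the only positive harmonic function with this boundary condition and normalization is $\psi=j$, by the argument of Choquet and Deny (1960). These functions form a compact convex set. Each dominates a positive multiple of its horizontal translate, so an extreme point is proportional to its translate. It thus has the form $b^i\chi(j)$ with $b>0$, $\chi(0)=0$ and
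$$\chi(j+1)-2\chi(j)+\chi(j-1)=-(b+b^{-1}-2)\chi(j).$$
The positive concave sequence $\chi$ is nondecreasing. If $b\ne1$, its second differences are then bounded above by a negative constant, which is impossible. So $b=1$ and $\chi(j)=j$. The Krein–Milman theorem gives uniqueness, and (4) follows.

Finally, let resistors 1 and 2 lie below the cells $(i,1)$ and $(i+1,1)$. Then
$$z_a(v)=(\gamma_1-\gamma_2)\psi(i,1)+(\gamma_3-\gamma_2)\{\psi(i+1,1)-\psi(i,1)\}.$$
Since $|\gamma_3-\gamma_2|\le\kappa-1/\kappa\le3(1-1/\kappa)$, (4) gives $|z_a(v)|\ge(1-1/\kappa)\psi(i,1)/4$. Now use (3). •

## 5 The electrical network problem

### 5.1 Prior and data

We assume that each value of a resistor has prior probability at most $\beta<1$, conditional on all other resistors. The Markov random field of Christen and Fox, with lumping constant $\theta$, satisfies this with $\beta=1/(1+e^{-12|\theta|})$.

The true state is drawn from $p$, and independent $N(0,s^2)$ noise is added to each entry of its forward map. Since $A$ and $A^*_x$ are symmetric, the antisymmetric part of the data cancels from every acceptance ratio. We therefore let $d$ denote the symmetric part. It lies in a space of dimension $m=M(M+1)/2$, where it has density $Z/(2\pi s^2)^{m/2}$.

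**Lemma 5** *If $s\le1/2$, then with probability at least $1-2s$,*
$$\|d\|\le2D\quad\text{and}\quad Z\ge Z_0:=s\,(s/2D)^m .$$

**Proof:** The noise has norm above $D$ with probability at most $ms^2/D^2\le s$. The ball of radius $2D$ has volume at most $(4D)^m$. So the probability that $d$ lies in it and $Z<Z_0$ is at most $Z_0(4D)^m/(2\pi s^2)^{m/2}\le s$. •

### 5.2 Relaxation time

**Theorem 2** *Assume (A) or (B). Let $s\le1/2$ and $\log(N/s)\le cN$, and put $\Lambda=L+\log(N/s)$. With probability at least $1-2s$ over the data, the following hold.*

*(i) For every proposal $q$,*
$$\tau(K)\ge\tfrac16\exp\{\Lambda^{-C}s^{-2}\}.$$

*(ii) For the proposal $q(y\mid x)=p(y)$,*
$$\tau(K_q)\le\frac1s\left(\frac{C\log N}{s}\right)^m\qquad\text{and}\qquad\tau(K)\le\exp\{Cs^{-2}\log^2N\}.$$

**Proof:** We work on the event of Lemma 5.

(i) Let $t\ge t_0$ be the least integer with $2\beta^t\le Z_0/3$. Then $t\le C\log(N/s)$, which is at most $N/8$ when $c$ is small enough. Take $\Gamma$ from Lemma 4, and call two states equivalent if they agree on all of $\Gamma$ or disagree on all of $\Gamma$.

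Each class has prior probability at most $2\beta^t$. Since $l\le1$, its posterior probability is at most $1/3$. Some union $S$ of classes therefore has $1/3\le f(S)\le2/3$.

Lemma 4 applies to every $x\in S$ and $y\notin S$. Moreover
$$\sum_{x\in S,\,y\notin S}\{p(x)q(y\mid x)+p(y)q(x\mid y)\}\le p(S)+p(S^c)=1 .$$
Both $D$ and $\log(1/Z_0)$ are at most $C\Lambda$, and $\Lambda\ge2$. Applying Theorem 1, and taking $\phi$ to be the indicator of $S$ in the definition of $\tau$, we obtain a constant $C_1$ with
$$\tau(K)\ge\tfrac29\exp\{\Lambda^{-C_1}s^{-2}-\Lambda^{C_1}\}.$$
Take $C=2C_1+1$. If $\Lambda^{-C}s^{-2}\ge1$, this exponent is at least $\Lambda^{-C}s^{-2}$. Otherwise (i) follows from $\tau(K)\ge1/2$.

(ii) We use the usual bound for an independence sampler (Liu 1996). For $x\ne y$,
$$f(x)K_q(x,y)=\frac{p(x)p(y)\min\{l(x),l(y)\}}{Z}\ge Zf(x)f(y).$$
Hence $\tau(K_q)\le1/Z_0$.

In the notation of Theorem 1, $A_x^*(y)$ is the $EE$ block of $Y^{-1/2}\sum_{i=0}^k(-X)^iY^{-1/2}$. So $\|A^*_x(y)\|\le(k+1)\kappa^kD$. All four likelihoods in (1), and also $Z$, are thus at least $l_0=\exp(-CD^2/s^2)$. Then (1) gives $f(x)K(x,y)\ge l_0^2f(x)f(y)$, and $\tau(K)\le l_0^{-2}$. •

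Now let $s=N^{-\alpha}$ for any fixed $\alpha>0$. Under (A), or under (B) with $L=N^{o(1)}$, the bounds on $\tau(K)$ match. With probability tending to one,
$$\inf_q\tau(K)=\exp\big(N^{2\alpha+o(1)}\big),\qquad\text{whereas}\qquad\inf_q\tau(K_q)\le N^{(m+1)\alpha+o(1)}.$$
With one electrode and low contrast, for example, the standard algorithm has relaxation time $O(s^{-2}\log N)$. With screening, the *logarithm* of the best relaxation time is $s^{-2}$, up to logarithmic factors.

Under (B) we always have $L\le N$, so (i) is exponential for every such layout once $\alpha$ is large enough.

### 5.3 Acceptance rate

At these smaller noise levels the failure is more complete. Let
$$\operatorname{acc}(K)=\sum_{x\ne y}f(x)K(x,y)$$
be the probability that the stationary chain moves, and let $\mathbb E$ denote the mean over the data.

**Theorem 3** *Let $M\ge2$ and $\kappa>1$. For all data and every proposal,*
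$$\operatorname{acc}(K)\le2Z^{-1}\exp\{-N^{-C}s^{-2}\}.\tag{5}$$
*There is $\alpha_0=\alpha_0(M,\kappa,k)$ such that the following hold for fixed $\alpha\ge\alpha_0$, $s=N^{-\alpha}$ and all large $N$.*

*(i) $\mathbb E\sup_q\operatorname{acc}(K)\le e^{-1/s}$.*

*(ii) There is a symmetric proposal, independent of the data and changing at most $2\lceil m\alpha\rceil$ resistors, for which $\mathbb E\operatorname{acc}(K_q)\ge c_\alpha(s/\log N)^m$, with $c_\alpha>0$ independent of $N$.*

**Proof:** Summing the bound of Theorem 1 and using Lemma 3 gives (5).

(i) Integrate (5) against the density of $d$ over $\|d\|\le2D$, and use the Gaussian tail bound outside that ball. The mean is at most
$$2(2D/s)^m\exp\{-N^{-C}s^{-2}\}+2^{m/2}\exp\{-D^2/4s^2\}.$$
It suffices to take $\alpha_0=C+1$.

(ii) Let $n=\lceil m\alpha\rceil$. Choose independent uniform sets $F,F'$ of $n$ resistors, and propose to switch those in their symmetric difference. Two Gaussian densities with covariance $s^2I$ and means within distance $s$ overlap in mass at least $1/2$. Therefore
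$$\mathbb E\operatorname{acc}(K_q)\ge\tfrac12\sum_{x\ne y}q(y\mid x)\min\{p(x),p(y)\}\,\mathbf 1\{\|A(x)-A(y)\|\le s\}.$$

Substitute $x=w^F$ and $y=w^{F'}$, where $w^F$ is the state $w$ switched on $F$. Both have prior probability at least $((1-\beta)/\beta)^np(w)$. Partition the ball of radius $D$ into $J\le(CD/s)^m$ sets of diameter at most $s$. For each $w$, the independent and identically distributed points $A(w^F)$ and $A(w^{F'})$ fall in the same set with probability at least $1/J$. The event $F=F'$ has probability $O(N^{-2n})=o(1/J)$. Summing over $w$ proves the claim. •

## 6 Discussion

In the regimes of Theorems 2 and 3, neither a better proposal nor a Taylor polynomial of higher fixed degree makes Algorithm 1 efficient. The obstruction comes from the screening and not from the posterior, which the standard algorithm explores in polynomially many steps. The bounds count iterations, so they also bound CPU time whenever an iteration has a fixed positive minimum cost. The polynomial upper bound counts a draw from the prior as one step.

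The results are asymptotic and the constants have not been estimated, so there is no conflict with the speedup reported at $N=24$. We have not shown that $\kappa_0\ge3/2$. For the original 2Ω and 3Ω values with a fixed number of evenly spaced electrodes, we prove the exponential bound only when $\alpha$ is large. Whether it holds there for every $\alpha>0$ remains open.

The proofs also indicate which modifications escape the argument. Lemma 1 uses the fact that the approximate likelihood retains the true noise variance. It does not cover the error models of Cui, Fox and O'Sullivan (2019), which enlarge that variance, or the truncated first stage of Banterle et al. (2019). Theorem 1 uses expansion in the conductances. Hyvönen and Mustonen (2018) study other linearizations, including logarithmic ones, and we do not know whether these allow a polynomial relaxation time.
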